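# COMPLETION BOUNDS WITHOUT NEWTON POLYTOPES: SIGN SUMS, RESPONSE ORDERS, AND ERROR EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth constraint that vanishes precisely on directed acyclic graphs can react only slowly to a newly formed cycle. When $q$ candidate edges are needed to close a cycle, Wu et al. (2026) show that a signed or vector residual vanishes to order at least $q$ in their weights, and a nonnegative residual to order at least $2q$. Where does the factor of two come from? Their proof extracts a leading Taylor form and examines a vertex of its Newton polytope. We replace these steps by one inequality: a nonnegative function is at most the sum of its coordinate reflections. That sum has the same zeros and is even in every coordinate, so counting exponents gives the bound. We recover the full response theorem and its companion on distance-error exponents, including sharpness and the original smoothness assumptions, using only elementary calculus.

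## 1 INTRODUCTION

Continuous methods for learning a directed acyclic graph (DAG) express acyclicity as an equation in the edge weights. Examples use the matrix exponential (Zheng et al., 2018), a trace polynomial (Yu et al., 2019), or a log determinant (Bello et al., 2022). Wu et al. (2026) determined how sensitive any such smooth residual can be near a fixed DAG. The main difficulty in their theorem is to show that nonnegativity doubles the order of vanishing.

One of their graph gadgets shows the difficulty. Take nodes $a_i,b_i$ for $i=1,2,3$, fixed edges $b_i\to a_j$ for $i\ne j$, and candidate edges $a_i\to b_i$ with weights $x,y,z$. Any two candidates close a cycle, so the acyclic set consists of the three coordinate axes. The theorem says that a smooth $h\ge0$ with this zero set has no Taylor term of degree below four. Both $h$ and its gradient vanish on the axes, which excludes terms such as $x^3$, $xy$, and $x^2y$. The term $xyz$, however, passes both tests.

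Now add the eight values $h(\pm x,\pm y,\pm z)$. The sum vanishes on the axes and is even in each variable. Its expansion therefore cannot begin before $x^2y^2$, $x^2z^2$, and $y^2z^2$. Since $h$ lies between zero and this sum, it too vanishes to order four.

The same argument works for every base graph and candidate set. Section 2 uses it to prove the response theorem, and Section 3 deduces the distance theorem. These are Theorems 2.1 and 2.2 of Wu et al. The statements are theirs, and our contribution is the proof of the doubling step.

### 1.1 Related Work

**Degeneracy and completion orders.** Wei et al. (2020) and Ng et al. (2022) study vanishing constraint gradients and their effect on optimization. The only proof of the general $2q$ bound that we know is that of Wu et al. (2026). It rests on the evenness of Newton vertices of nonnegative polynomials (Reznick, 1978), which they verify by changing signs along monomial curves. They also give a factorization argument when the whole candidate set is one minimal completion, a case that excludes the example above. We keep three of their elementary steps and reprove them: vanishing on coordinate subspaces, a lower bound from a single cycle, and restriction to a largest minimal completion.

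**Symmetrization.** Averaging over a group is a standard device for nonnegative polynomials and sums of squares (Blekherman, 2002; Gatermann & Parrilo, 2004). Averaging over sign changes is the projection onto monomials with even exponents, used for example by Frenkel & Horváth (2012). For quadratic forms, our comparison reduces to the familiar fact that a positive semidefinite matrix is controlled by its diagonal. Here the device is applied to the residual itself, which need not be symmetric or polynomial, to produce an upper bound with the same zero set.

## 2 How a Sign Sum Doubles the Response Order

In the example, reflecting a coordinate changed the residual but left the graph unchanged. We now use this observation in general.

**Candidates and completions.** Let $\mathbf W\in\mathbb R^{d\times d}$ be the weighted adjacency matrix of a DAG, and let $F=\{e_1,\dots,e_m\}$ be a set of off-diagonal positions where $\mathbf W$ is zero. Write $\mathbf W(x)$ for the matrix obtained by putting $x_s$ at position $e_s$. We identify $e_s$ with its index $s$ and set
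$$\mathcal D_F=\{x\in\mathbb R^m:\mathbf W(x)\text{ has acyclic support}\}.$$

A set of candidates is a *completion* if adding it to the base graph creates a directed cycle. Assume that one exists. Let $\mathcal C_{\min}$ be the family of inclusion-minimal completions, and let $q$ and $r$ be their smallest and largest sizes. With $x^C=\prod_{s\in C}x_s$, the definitions give
$$x\in\mathcal D_F\quad\Longleftrightarrow\quad x^C=0\ \text{ for every }C\in\mathcal C_{\min}.\tag{1}$$

A map $G:V\to\mathbb R^N$ on an open neighborhood $V$ of $0\in\mathbb R^m$ is *exact* if its zero set is $V\cap\mathcal D_F$. Every exact acyclicity constraint defined near $\mathbf W$ gives such a map by evaluation at $\mathbf W(x)$. Vector norms are Euclidean. For a multi-index $\beta$, we write $|\beta|=\sum_s\beta_s$, $\operatorname{supp}\beta=\{s:\beta_s>0\}$, and $D^\beta$ for the corresponding partial derivative.

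**Residuals that attain the bounds.** The *cycle vector* $H_{\rm cyc}(x)$ lists, for each simple directed cycle on the $d$ nodes, the product of its weights in $\mathbf W(x)$. A *positive walk sum* is a series
$$h_f(x)=\sum_{k\ge1}c_k\operatorname{tr}\big(\sigma(\mathbf W(x))^k\big),\qquad c_k\ge0,\quad c_2,\dots,c_d>0,\tag{2}$$
that converges for $x$ near zero. The function $\sigma$ acts entrywise. It is smooth, positive away from zero, and satisfies $\sigma(z)=\gamma z^2+o(z^2)$ with $\gamma>0$. For $\sigma(z)=z^2$, the coefficients $1/k!$, $\binom dk d^{-k}$, and $1/(k\lambda^k)$ give NOTEARS, the trace polynomial, and DAGMA with parameter $\lambda>0$.

**Theorem 2.1 (Response orders; Wu et al., 2026).** *Let $G$ be exact.*

*(i) If $G$ is $C^k$, $|\beta|\le k$, and $D^\beta G(0)\neq0$, then $\operatorname{supp}\beta$ contains a minimal completion. The map $x\mapsto(x^C)_{C\in\mathcal C_{\min}}$ is exact.*

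*(ii) Take $p=q$ for a signed or vector residual, and $p=2q$ for a nonnegative scalar. If $G$ is $C^{p-1}$, then $D^\beta G(0)=0$ for all $|\beta|<p$. If $G$ is $C^p$, then, as $x\to0$,*
$$\|G(x)\|=O(\|x\|^p),\qquad \|DG(x)\|_{\rm op}=O(\|x\|^{p-1}).\tag{3}$$

*(iii) Both orders are attained. If the support of $u$ is a completion of size $q$, then $\|H_{\rm cyc}(tu)\|=\Theta(|t|^q)$ and $h_f(tu)=\Theta(|t|^{2q})$ as $t\to0$.*

Setting $x=tu$ in Eq. (3) gives the directional bounds in the original statement.

**The proof.** We use Taylor's theorem in the following form. For a map $f$ that is $C^k$ near zero,
$$f(x)=o(\|x\|^k)\quad\Longleftrightarrow\quad D^\beta f(0)=0\ \text{ for all }|\beta|\le k.\tag{4}$$
Indeed, $f$ differs from its Taylor polynomial by $o(\|x\|^k)$, and a polynomial of degree at most $k$ that is $o(\|x\|^k)$ vanishes on every line through zero.

*Proof of (i).* If $\operatorname{supp}\beta$ contains no minimal completion, then $G$ is zero at all points of $V$ supported in $\operatorname{supp}\beta$. The derivative $D^\beta G(0)$ is computed within this coordinate subspace, so it is zero. The second assertion is Eq. (1). □

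*Proof of (ii).* For $p=q$, part (i) shows that a nonzero derivative at the origin has $|\beta|\ge|\operatorname{supp}\beta|\ge q$.

Now let $G=h\ge0$ be $C^{2q-1}$. On a ball in $V$ centered at zero, define the *sign sum*
$$\bar h(x)=\sum_{\varepsilon\in\{-1,1\}^m}h(\varepsilon_1x_1,\dots,\varepsilon_mx_m),\qquad\text{so that}\qquad 0\le h\le\bar h.\tag{5}$$
This function is $C^{2q-1}$ and even in each coordinate. It is exact because sign changes preserve supports.

Suppose that $D^\beta\bar h(0)\ne0$ with $|\beta|<2q$. By evenness, every $\beta_s$ is even. By (i), at least $q$ of them are positive. Hence $|\beta|\ge2q$, a contradiction. Equation (4) now gives $\bar h(x)=o(\|x\|^{2q-1})$. By Eq. (5), the same holds for $h$, and Eq. (4) gives $D^\beta h(0)=0$ for $|\beta|<2q$.

In either case, if $G$ is $C^p$, its Taylor polynomial of order $p$ has no terms of lower degree. The same is true of the Taylor polynomial of $DG$ of order $p-1$. This proves Eq. (3). □

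For part (iii), one cycle through a smallest completion supplies the matching lower bound. Appendix A.1 gives the calculation.

## 3 How Response Orders Limit Distance Bounds

Say that $G$ *admits the exponent* $\theta>0$ if there is a constant $K>0$ such that
$$\operatorname{dist}(x,\mathcal D_F)\le K\|G(x)\|^\theta\tag{6}$$
on some ball around zero. The best possible exponent is determined by $r$.

**Theorem 3.1 (Distance-error exponents; Wu et al., 2026).**

*(i) If an exact $C^r$ residual admits $\theta$, then $\theta\le1/r$. If a nonnegative exact $C^{2r}$ scalar admits $\theta$, then $\theta\le1/(2r)$.*

*(ii) The largest exponents admitted by $H_{\rm cyc}$ and $h_f$ are $1/r$ and $1/(2r)$. Those admitted by $\|H_{\rm cyc}\|^2$ and $h_f^2$ are $1/(2r)$ and $1/(4r)$.*

Part (i) applies Theorem 2.1 with a largest minimal completion as the candidate set. Part (ii) deletes all candidates below a threshold and compares that threshold with the weight of one cycle. Appendix A.2 proves both parts.

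## 4 Discussion

**What the sign sum replaces.** The earlier proof selects the first nonzero homogeneous Taylor form and shows by rescaling that it is globally nonnegative. It then chooses a vertex of the Newton polytope, exposes that vertex by a linear functional, and takes limits along signed monomial curves to establish parity. Equation (5) replaces all of these steps. They were needed to locate an even monomial among the others, since $h$ itself can have odd exponents in its leading form. In the opening example, $x^2y^2+x^2z^2+y^2z^2+x^2yz$ is such a residual. Every Taylor monomial of $\bar h$ is even, so none has to be located.

**Where the hypotheses enter.** A signed neighborhood is needed to define $\bar h$, and nonnegativity makes $\bar h$ control $h$. Neither can be dropped. The monomial vector in Theorem 2.1(i) has order $q$. So does $\sum_{C\in\mathcal C_{\min}}x^C$, which is nonnegative and has the correct zeros on the orthant $x\ge0$.

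**Scope.** The sign sum does not depend on how the origin is approached. It therefore also handles candidates that shrink at different rates, without the auxiliary variables used by Wu et al. (Appendix B). Their results on score flows and statistical certificates have separate proofs, which we do not revisit.

## 5 Conclusion

Exactness forces every Taylor monomial to involve at least $q$ candidates. A nonnegative exact residual lies below another exact residual in whose Taylor monomials each of these candidates appears at least twice. This gives the order $2q$, and the limit on distance-error exponents follows by restriction.

**Appendix guide.** Appendix A proves Theorem 2.1(iii) and Theorem 3.1. It follows Propositions C.2–C.4 of Wu et al., with a single threshold in place of their separate deletion from each completion. Appendix B treats unequal rates and is not needed for either theorem.

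## A Proofs of Sharpness and Distance Bounds

### A.1 One cycle gives a lower bound

**Lemma A.1 (Single-cycle bound).** *Near zero, $H_{\rm cyc}$ and $h_f$ are smooth and exact, and $h_f\ge0$. There is $c>0$ such that, for all small $x$ and all $C\in\mathcal C_{\min}$,*
$$\|H_{\rm cyc}(x)\|\ge c\,|x^C|,\qquad h_f(x)\ge c\,|x^C|^2.\tag{7}$$

*Proof.* The cycle vector is polynomial, and it is nonzero precisely when the graph contains a simple cycle.

Expanding the traces in Eq. (2) gives a sum of nonnegative terms indexed by closed walks. All terms vanish on a DAG, and any simple cycle in the graph contributes a positive term. Thus $h_f$ is nonnegative and exact. It is a power series with nonnegative coefficients in the variables $y_s=\sigma(x_s)$, and it converges at a point where every $y_s>0$. It is therefore analytic in $y$ near zero, and hence smooth in $x$.

Fix $C\in\mathcal C_{\min}$ and a simple cycle in the base graph with $C$ added. By minimality, this cycle uses every candidate in $C$. Its other edges have fixed nonzero weights. Its component in $H_{\rm cyc}$ is thus a nonzero constant times $x^C$. Its contribution to $h_f$ is a positive constant times $\prod_{s\in C}\sigma(x_s)$, and $\sigma(z)\ge\gamma z^2/2$ for small $z$. Taking the least of the finitely many resulting constants proves Eq. (7). □

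*Proof of Theorem 2.1(iii).* The support $C$ of $u$ is a minimal completion, and $|(tu)^C|=|u^C|\,|t|^q$ with $u^C\ne0$. Equation (7) gives the lower bounds, and Eq. (3) gives the upper bounds. □

### A.2 Proof of Theorem 3.1

*(i)* Choose $C\in\mathcal C_{\min}$ of size $r$, and let $\mathbf 1_C$ be its indicator vector. Restricting $G$ to the coordinates in $C$ gives an exact residual for the candidate set $C$, whose only completion is $C$ itself. Theorem 2.1(ii) yields
$$\|G(t\mathbf 1_C)\|=O(|t|^p),$$
with $p=r$ in the first case and $p=2r$ in the second.

Every point of $\mathcal D_F$ has a zero coordinate in $C$, so $\operatorname{dist}(t\mathbf 1_C,\mathcal D_F)\ge|t|$. Equation (6) then gives $|t|=O(|t|^{p\theta})$ as $t\to0$. Hence $p\theta\le1$.

*(ii)* Take $x$ small enough for Eq. (7), with $\|x\|\le1$, and put
$$\delta=\max_{C\in\mathcal C_{\min}}\ \min_{s\in C}|x_s|.$$
Setting every coordinate of magnitude at most $\delta$ to zero removes a candidate from each minimal completion. By Eq. (1),
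$$\operatorname{dist}(x,\mathcal D_F)\le\sqrt m\,\delta.$$
A completion attaining the maximum satisfies $|x^C|\ge\delta^{|C|}\ge\delta^r$. Equation (7) therefore gives
$$\delta\le\big(\|H_{\rm cyc}(x)\|/c\big)^{1/r},\qquad \delta\le\big(h_f(x)/c\big)^{1/(2r)}.$$
Thus the exponents $1/r$ and $1/(2r)$ are admitted, and part (i) shows that they are the largest. Finally, $\|G\|^2$ admits $\theta$ if and only if $G$ admits $2\theta$, which proves the claims for the squared residuals. □

## B Unequal Rates

Fix $u\in\mathbb R^m$ and real rates $a_1,\dots,a_m>0$. Put
$$x(t)=(u_st^{a_s})_{s=1}^m,\qquad a_*=\min_s a_s,\qquad \tau=\min_{C\in\mathcal C_{\min}}\sum_{s\in C}a_s.$$
The integer case of the next statement is the pair of weighted bounds in Appendix C.2 of Wu et al.

**Corollary B.1 (Weighted response).** *Let $G$ be exact. Take $p=\tau$ for a signed or vector residual, and $p=2\tau$ for a nonnegative scalar. If $G$ is $C^k$, then*
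$$\|G(x(t))\|=O(t^p)+o(t^{ka_*})\qquad(t\downarrow0).\tag{8}$$
*For integer rates, $C^p$ regularity gives $\|G(x(t))\|=O(|t|^p)$ as $t\to0$, and $C^{p-1}$ regularity makes all derivatives of $t\mapsto G(x(t))$ of order below $p$ vanish at zero.*

*Proof.* Let $f=G$ in the first case, and let $f$ be the sign sum of $G$ in the second. In both cases $f$ is exact and $C^k$, and $\|G\|\le\|f\|$ near zero.

By Theorem 2.1(i), each monomial in the order-$k$ Taylor polynomial of $f$ is divisible by some $x^C$. In the second case, evenness makes it divisible by $(x^C)^2$. Each monomial is therefore $O(t^p)$ along the path. The Taylor remainder is $o(t^{ka_*})$ because $\|x(t)\|=O(t^{a_*})$. This proves Eq. (8).

For integer rates, $a_*\ge1$, and negative $t$ only changes the signs of the $u_s$. Taking $k=p$ gives the value bound. Taking $k=p-1$ gives $G(x(t))=o(|t|^{p-1})$, and Eq. (4) gives the derivative statement. □
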